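# The Embedding Dimension of Keyword Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrievers represent each query and each document by a single vector. A basic test of such a representation is keyword retrieval, where a document is relevant if it shares a term with the query. For one-term queries, the required dimension is linear in the document length. For longer queries, the known upper and lower bounds are polynomially far apart. In this paper, we determine the dimension up to logarithmic factors, with no assumption on the encoders, the margin or the numerical precision. With a vocabulary of $n$ terms, queries of at most $a$ terms and documents of at most $b\ge a$ terms, it is

$$\widetilde\Theta\big(\min\{n,\;a^2b\}\big).$$

First, we show that every correct embedding yields a *regular score*, whose mean cannot be raised much by fixing a small part of the vocabulary. Second, we prove that regular scores need dimension $\Omega(n/\log^2 n)$ when $a$ and $a^2b/n$ exceed a fixed power of $\log n$. Third, we deduce that the random projection bound relating dimension to margin is tight for this problem, up to doubly logarithmic factors in the size of the matrix.

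## 1 Introduction

Classical retrieval systems represent a text by its bag of words, with one coordinate for each term of the vocabulary. Dense retrievers use much shorter learned vectors and compare them by an inner product. How short can these vectors be if they must still detect a keyword match?

Luan et al. (2021) used random projections to give sufficient dimensions for imitating bag-of-words rankings. Weller et al. (2025) proved lower bounds under a margin assumption. They pointed to logical operators such as OR as a source of hard queries, and left open which types of query combinations embeddings fail on. Wang et al. (2026) showed that, without a margin, dimension $2k$ suffices to retrieve every set of at most $k$ documents. Thus a lower bound that assumes a margin need not survive without it.

We study the simplest logical query, an OR of at most $a$ keywords, against documents with at most $b\ge a$ terms. Bag-of-words vectors solve this task in dimension $n+1$, and dimension reduction gives $O(a^2b\log n)$. To our knowledge, the best previous lower bound for arbitrary encoders was of order $b$, which does not grow with the query length. For $a=b=k$ and a vocabulary of size $k^3$, the answer could be anywhere between $k$ and $k^3$.

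**Our Contributions.** We close this gap up to logarithmic factors. Let $D(n,a,b)$ be the least dimension that solves the task.

- We reduce arbitrary embeddings to *regular scores* of the same dimension (Theorem 1). The reduction needs no bound on the scores of matching pairs.
- We prove that bag-of-words vectors are nearly incompressible: $D(n,a,b)=\Omega(n/\log^2n)$ once $a$ and $a^2b/n$ exceed a fixed power of $\log n$ (Theorem 2).
- We determine $D(n,a,b)=\widetilde\Theta(\min\{n,a^2b\})$ for all $a\le b\le n$ (Theorem 3).
- We obtain explicit $R\times R$ sign matrices with margin $\gamma$ whose sign-rank is at least $\gamma^{-2}\log R/(\log\log R)^{O(1)}$ (Corollary 1).

## 2 Related Works

**Capacity of Dense Retrieval.** The case $a=1$ is top-$b$ retrieval with queries and documents exchanged, and has dimension $\Theta(b)$ (Alon et al., 1985; Wang et al., 2026). Weller et al. (2025) and Bangachev et al. (2026) study the trade-off between dimension and margin. Jayaram (2026) bounds the dimension needed to approximate multi-vector scores. Agarwal et al. (2026) prove an exponential lower bound for ranking, using the pattern matrix of the Minsky–Papert function. That relevance rule has two logical layers. Ours is a single OR, which is a linear threshold function of $|x\cap y|$.

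**Lower Bounds on Sign-Rank.** The quantity $D(n,a,b)$ is the sign-rank, or dimension complexity, of sparse set disjointness. Shattering arguments cannot give more than the logarithm of the matrix size, which is $O(b\log n)$. The method of Forster (2002) cannot give more than the inverse margin, which is $O(\sqrt{ab})$. Hatami et al. (2022) discuss the limits of these methods. Our bound exceeds both by a polynomial factor.

**Techniques.** We use several known ideas.

- Splitting the vocabulary at random is standard for disjointness (Håstad and Wigderson, 2007).
- Comparing trace and rank is standard for perturbed identity matrices (Alon, 2009).
- Our restriction step is a density increment, as in Göös et al. (2016).
- Our estimate of a linear coefficient follows the idea of Pisier's (1980) bound on the Rademacher projection. It is also close to Razborov's (2003) polynomial method for the trace norm.
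- The upper bound is a direct application of Kashin (1977) and Garnaev and Gluskin (1984).

## 3 Problem Setup

We first define the retrieval task and then outline the argument.

### 3.1 Backgrounds

Let $1\le a\le b$. A *query* is a set $x\subseteq[n]$ with $|x|\le a$, and a *document* is a set $y\subseteq[n]$ with $|y|\le b$. Empty sets are allowed.

**Definition 1.** The dimension $D(n,a,b)$ is the least $d$ for which there are maps $u,v$ from queries and documents to $\mathbb R^d$ with

$$\langle u(x),v(y)\rangle>0\ \text{ if }x\cap y\ne\emptyset,\qquad \langle u(x),v(y)\rangle<0\ \text{ if }x\cap y=\emptyset .$$

**Remark 1.** Other conventions change little. If each query only has to rank matching documents above the others, one extra coordinate holds its threshold. This includes cosine scores, and Euclidean scores cost one more coordinate. If lengths must be exactly $a$ and $b$, padding with dummy terms shows that the dimension is at least $D(n-a-b,a,b)$.

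Logarithms are natural. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. For matrices, $\|\cdot\|$ is the operator norm and $\langle G,H\rangle=\sum_{s,t}G_{st}H_{st}$. A *$p$-random* set contains each element independently with probability $p$.

### 3.2 Skeleton of This Paper

In Sec. 4, we turn an arbitrary embedding into a regular score. Its *interaction matrix* $G$ records the joint effect of adding one term to the query and a different term to the document.

In Sec. 5, we estimate the correlation of $G$ with orthogonal projectors in two ways. Low dimension forces a large correlation with some projector, because adding the same term to both sides reverses the sign of the score. Correctness on all disjoint pairs forces a small correlation with every projector. These estimates are incompatible when $n$ is well below $a^2b$.

## 4 Regular Scores

Let $n$ be sufficiently large, and put

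$$L=\log n,\qquad \Lambda=4L^2,\qquad m=\lfloor n/(2\Lambda)\rfloor .$$

Fix probabilities $p,q$ with

$$p\le q,\qquad npq\le1,\qquad n^2p^2q\ge L^{14}. \tag{1}$$

These conditions imply $np\ge L^{14}$ and $q\le L^{-14}$. Set $\theta=p/(p+q)\in[1/n,1/2]$. All $o(\cdot)$ terms are uniform over $p,q$ satisfying (1).

Identify a disjoint pair $(x,y)$ with a string $\omega$ over $\{0,\mathsf X,\mathsf Y\}$, where $\omega_t=\mathsf X$ for $t\in x$, $\omega_t=\mathsf Y$ for $t\in y$, and $\omega_t=0$ otherwise. Let $\mu$ be the product law under which $\mathsf X$ and $\mathsf Y$ have probabilities $p$ and $q$. Expectations are under $\mu$ unless another law is specified.

It is convenient to reverse signs, so that disjoint pairs have nonnegative scores.

**Definition 2 (Regular Score).** Let $V\subseteq[n]$ with $|V|\ge n/2$. A *regular score of dimension $d$* is a function $g(x,y)=\langle u(x),v(y)\rangle$, with $u,v:2^V\to\mathbb R^d$, such that:

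- **(R1)** $0\le g\le e^\Lambda$ on disjoint pairs, and $g\le0$ on intersecting pairs.
- **(R2)** $\mathbb E g=1$.
- **(R3)** $\mathbb E[g\mid\omega_T]\le e^{|T|/m}$ for every $T\subseteq V$ and every value of $\omega_T$.

### 4.1 Properties and an Example

Let $\partial_s^{\mathsf X}g$ be the value of $g$ with $\omega_s=\mathsf X$ minus its value with $\omega_s=0$. This is a function of the other coordinates. Define $\partial^{\mathsf Y}_t g$ similarly, and put $\partial_{st}=\partial_s^{\mathsf X}\partial_t^{\mathsf Y}$ for $s\ne t$.

Fix any $V_0\subseteq V$ with $|V_0|=m$. The *interaction matrix* $G\in\mathbb R^{V_0\times V_0}$ is given by

$$G_{st}=\mathbb E\,\partial_{st}g\quad(s\ne t),\qquad G_{tt}=0 .$$

**Example 1.** The bag-of-words score $g(x,y)=1-2|x\cap y|$ is regular, with dimension $n+1$. Distinct terms do not interfere, and $G=0$.

Write $g=\sum_{T\subseteq V}g^{=T}$ for the Efron–Stein decomposition under $\mu$. The component $g^{=T}$ depends only on $\omega_T$ and has mean zero in each of these coordinates. Let $W_\ell=\sum_{|T|=\ell}\|g^{=T}\|_2^2$.

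**Proposition 1.** *Every regular score satisfies $W_\ell\le e^2(3\Lambda)^\ell$ for all $\ell$.*

*Proof.* The function $\mathbb E[g\mid\omega_T]$ is nonnegative with mean one. By (R3), its second moment is at most $e^{|T|/m}$. Averaging over an $(m/n)$-random $T\subseteq V$ gives

$$\sum_\ell (m/n)^\ell W_\ell\le\mathbb E_T\, e^{|T|/m}\le\exp\big(m(e^{1/m}-1)\big)\le e^2 .$$

Finally, $n/m\le3\Lambda$. ∎

### 4.2 Every Embedding Yields a Regular Score

**Theorem 1.** *Assume (1), $a\ge2np$ and $b\ge2nq$. If $d=D(n,a,b)\le n$, then a regular score of dimension $d$ exists.*

The scores of a correct embedding may range over arbitrarily many scales. The next lemma rescales the vectors so that, on disjoint pairs, the mean is not too far below the maximum.

**Lemma 1.** *Under the assumptions of Theorem 1, there are $u,v:2^{[n]}\to\mathbb R^d$ such that $f(x,y)=\langle u(x),v(y)\rangle$ lies in $[0,1]$ on disjoint pairs, is nonpositive on intersecting pairs, and has $\mathbb Ef\ge e^{-\Lambda}$.*

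The proof is in Appendix A.1.

**Proof of Theorem 1.** Choose $U\subseteq[n]$ and $z\in\{0,\mathsf X,\mathsf Y\}^U$ to maximize

$$e^{-|U|/m}\,\mathbb E[f\mid\omega_U=z].$$

Let $\kappa=\mathbb E[f\mid\omega_U=z]\le 1$. Comparison with $U=\emptyset$ gives $\kappa\ge e^{-\Lambda}$ and $|U|\le\Lambda m\le n/2$.

Let $(x_z,y_z)$ be the disjoint pair encoded by $z$. On $V=[n]\setminus U$, define

$$g(x,y)=f(x\cup x_z,\;y\cup y_z)/\kappa .$$

This function has dimension $d$ and satisfies (R1) and (R2). If (R3) failed for some $T$, then extending $(U,z)$ to $U\cup T$ would increase the maximized quantity. ∎

## 5 Dimension Required by Keyword Retrieval

We first identify a range in which the vocabulary can hardly be compressed. The result for all parameters then follows by restriction.

### 5.1 Incompressibility of the Vocabulary

**Theorem 2.** *Let $n$ be sufficiently large and $a\le b$. If $a\ge2\log^{14}n$ and $a^2b\ge8n\log^{14}n$, then*

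$$D(n,a,b)\ge\frac{n}{100\log^2n}.$$

The proof compares two estimates. In both, we assume (1), and $G$ is the interaction matrix of a regular score of dimension $d\le n$.

**Lemma 2.** *If $d\le m/8$, then some orthogonal projector $\Pi$ on $\mathbb R^{V_0}$ satisfies $\langle G,\Pi\rangle\le-m/32$.*

**Lemma 3.** *Every orthogonal projector $\Pi$ on $\mathbb R^{V_0}$ satisfies*

$$|\langle G,\Pi\rangle|\lesssim\frac{\Lambda^2\sqrt L}{p\sqrt q}.$$

The proofs are in Appendices A.2 and A.3.

**Proof of Theorem 2.** Put

$$\lambda=L^{14},\qquad\alpha=\min\{a/2,(n\lambda)^{1/3}\},\qquad\beta=n\lambda/\alpha^2 .$$

For large $n$, we have $\lambda\le\alpha\le\beta$. We also have $\beta\le b/2$. If $\alpha=a/2$, this is the hypothesis on $a^2b$. Otherwise, $\beta=\alpha\le a/2$.

Take $p=\alpha/n$ and $q=\beta/n$. Then $npq=\lambda/\alpha\le1$ and $n^2p^2q=\lambda$, so (1) holds.

Suppose that $D(n,a,b)\le m/8$. Theorem 1 and Lemmas 2 and 3 give

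$$\frac n{L^2}\lesssim m\lesssim\frac{L^{9/2}}{p\sqrt q}=\frac{nL^{9/2}}{\sqrt{n^2p^2q}}=\frac n{L^{5/2}},$$

which is false for large $n$. Hence $D(n,a,b)>m/8\ge n/(100L^2)$. ∎

### 5.2 The Dimension for All Parameters

**Theorem 3 (Dimension of Keyword Retrieval).** *Let $1\le a\le b\le n$ and $N=\min\{n,a^2b\}$. Then*

$$\frac{N}{\log^{28}(2N)}\;\lesssim\; D(n,a,b)\;\lesssim\; N\log\frac{en}{N}.$$

*Proof.* **Lower bound.** We may assume that $N$ is large. Put $\ell=\log N$.

The vectors $u(\{1\}),\dots,u(\{b\})$ of a correct embedding are linearly independent. Indeed, a nontrivial combination $\sum_s c_su(\{s\})$ has positive inner product with $v(\{s:c_s>0\})$. Thus $D(n,a,b)\ge b\ge N/a^2$, which suffices if $a<2\ell^{14}$.

If $a\ge2\ell^{14}$, restrict the vocabulary to $n'=\lfloor N/(8\ell^{14})\rfloor$ terms. Theorem 2 applies to $(n',a,b)$ and gives $D(n,a,b)\gtrsim N/\ell^{16}$.

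**Upper bound.** The maps $u(x)=(\mathbf 1_x,1)$ and $v(y)=(\mathbf 1_y,-1/2)$ have dimension $n+1$. This handles $N=n$, so assume $N=a^2b$.

We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). For every $1\le k\le n$, there is a subspace $E\subseteq\mathbb R^n$ of dimension at most $k$ such that

$$\min_{w\in E}\|z-w\|_\infty\le C_0\|z\|_2\sqrt{\log(en/k)/k}\qquad\text{for all }z\in\mathbb R^n,$$

where $C_0\ge1$ is an absolute constant.

Take $k=\lceil9C_0^2N\log(en/N)\rceil$. If $k>n$, use the embedding above. Otherwise, each document $y$ has a vector $w_y\in E$ with $\|w_y-\mathbf 1_y\|_\infty\le1/(3a)$. Let $P_E$ be the orthogonal projector onto $E$, and set

$$u(x)=(P_E\mathbf 1_x,\,1),\qquad v(y)=(w_y,\,-1/2).$$

These vectors lie in a space of dimension at most $k+1$. Their inner product is within $1/3$ of $|x\cap y|-1/2$, so it has the correct sign. ∎

An $R\times R$ sign matrix realized by unit vectors with margin $\gamma$ has sign-rank $O(\gamma^{-2}\log R)$, by random projection (Arriaga and Vempala, 2006). Keyword retrieval nearly attains this bound.

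**Corollary 1.** *For $k\ge2$, the sign matrix of keyword retrieval with $a=b=k$ and $n=k^3$ is $R\times R$ with $\log R=\Theta(k\log k)$. It can be realized with margin $\gamma=1/(2k+2)$, and its sign-rank is*

$$\Omega\!\left(\frac{\gamma^{-2}\log R}{(\log\log R)^{29}}\right).$$

*Proof.* Here $R=\sum_{j\le k}\binom{k^3}{j}$. The vectors $(\mathbf 1_x,1)$ and $(\mathbf 1_y,-1/2)$ have norms at most $\sqrt{k+1}$, and their inner products have absolute value at least $1/2$. Normalizing them gives the margin. Now apply Theorem 3 with $N=k^3$. ∎

**Remark 2.** Theorem 3 requires correctness on every pair. If errors are allowed, hashing the vocabulary into $\lceil ab/\varepsilon\rceil$ buckets detects every match and errs on each disjoint pair with probability at most $\varepsilon$. So for constant $\varepsilon$ and $n\ge a^2b$, exactness costs a further factor of at least $a$, up to logarithms.

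**Remark 3.** We do not determine the logarithmic factors. The exponents are not optimized, and they are too large to give numerical guarantees at present vocabulary sizes. The factor $\log(en/N)$ in the upper bound is not always needed, since the result of Göös et al. (2025) on Hamming distance implies $D(n,a,b)\le2^{O(b)}$ for every $n$.

## 6 Conclusion

We determined the dimension of exact single-vector keyword retrieval up to logarithmic factors. It grows linearly in the document length and quadratically in the query length, until it reaches the vocabulary size. From that point on, even nonlinear encoders with unlimited precision save at most a polylogarithmic factor over bag-of-words vectors. The exact logarithmic factors remain open, as does the dimension required when a constant fraction of errors is allowed.

## A Proofs

### A.1 Proof of Lemma 1

Take a correct embedding $(u,v)$ in dimension $d$. Extend it to all sets by putting $u(x)=u(\emptyset)$ for $|x|>a$ and $v(y)=v(\emptyset)$ for $|y|>b$. Then $F(x,y)=-\langle u(x),v(y)\rangle$ is positive on every disjoint pair.

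**Rescaling.** Consider the laws $\nu$ on disjoint pairs under which $x$ is $p$-random and $y$ is $q$-random. One such law is $\mu$. Choose $\nu$ to maximize $\mathbb E_\nu\log F$.

By linear programming duality, there are real functions $\phi_1,\phi_2$ such that $\log F(x,y)\le\phi_1(x)+\phi_2(y)$ on disjoint pairs, with equality on the support of $\nu$. Put

$$f_0(x,y)=e^{-\phi_1(x)-\phi_2(y)}F(x,y).$$

This matrix has rank at most $d$, lies in $(0,1]$ on disjoint pairs, and equals $1$ on the support of $\nu$. Let $\tilde f(x,y)=f_0(x,y)\,\mathbf 1[x\cap y=\emptyset]$.

**Using the rank.** For $S\subseteq[n]$ and $z=(x,y)$ in the support of $\nu$, define

$$w_S(z)=\nu(z)\,\theta^{-|x|}(1-\theta)^{-|y|}\,\mathbf 1[x\subseteq S,\ y\cap S=\emptyset].$$

Writing $z'=(x',y')$, let $K_{zz'}=\sqrt{w_S(z)w_S(z')}\,f_0(x,y')$. Since $K$ has rank at most $d$, we have $(\operatorname{tr}K)^2\le d\|K\|_F^2$. Whenever both weights are positive, $x$ and $y'$ are disjoint, so $f_0(x,y')^2\le\tilde f(x,y')$. Therefore

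$$\Big(\sum_zw_S(z)\Big)^2\le d\sum_{z,z'}w_S(z)w_S(z')\,\tilde f(x,y').$$

Average over a $\theta$-random $S$. Since $\mathbb E_Sw_S(z)=\nu(z)$, the left side has mean at least one. Moreover,

$$\mathbb E_S\,w_S(z)w_S(z')\le\nu(z)\nu(z')\,Z_1Z_2,\qquad Z_1=\theta^{-|x\cap x'|},\quad Z_2=(1-\theta)^{-|y\cap y'|}.$$

Hence

$$1\le d\;\mathbb E_{\nu\otimes\nu}\big[Z_1Z_2\,\tilde f(x,y')\big]. \tag{2}$$

**Removing the weights.** Put $r=2+2\log(1/\theta)$ and $r'=1+1/\log(1/\theta)$. Then $1/r'+2/r=1$ and $\theta^{-r'}=e/\theta$. The sets $x,x'$ are independent and $p$-random, so

$$\mathbb EZ_1^{r'}\le\exp(e\,np^2/\theta)\le\exp(2e\,npq)\le e^6 .$$

Since $\theta\le1/2$ and $\theta r\le2$, we have $(1-\theta)^{-r}-1\le e^{2\theta r}-1\le28\theta r$. Using $q\theta\le p$, we obtain

$$\mathbb EZ_2^{r}\le\exp(28\,nq^2\theta r)\le e^{28r}.$$

Apply Hölder's inequality to (2) with exponents $(r',r,r)$. Since $\tilde f^{\,r}\le\tilde f$, it gives

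$$\mathbb E_{\nu\otimes\nu}\,\tilde f(x,y')\ge(e^{34}d)^{-r}.$$

Here $x$ and $y'$ are independent. On disjoint pairs, the ratio of their joint law to $\mu$ is at most $\big(1+pq/(1-p-q)\big)^n\le e^2$. Since $d\le n$ and $r\le2+2L$, for large $n$ we get

$$\mathbb E_\mu f_0\ge e^{-2}(e^{34}d)^{-r}\ge e^{-3L^2}.$$

**Restoring the length limits.** Obtain $f$ from $f_0$ by setting to zero the rows with $|x|>a$ and the columns with $|y|>b$. Its rank is at most $d$, and it is nonpositive on every intersecting pair. By the Chernoff bound, the mean decreases by at most $2e^{-np/3}\le2e^{-L^{14}/3}$. Thus $\mathbb Ef\ge e^{-4L^2}$. ∎

### A.2 Proof of Lemma 2

Under $\mu$, the query and the document are dependent, so averaging need not preserve rank. We condition on labels that make them independent, and show that this changes $G$ very little.

**Random labels.** Give each $t\in V$ an independent label $\sigma_t\in\{*,\mathsf X,\mathsf Y\}$, with probabilities $1/2$, $\theta/2$ and $(1-\theta)/2$. Put $\delta=2(p+q)$. If $\sigma_t=*$, set $\omega_t=0$. Otherwise, independently set $\omega_t=\sigma_t$ with probability $\delta$, and $\omega_t=0$ with probability $1-\delta$.

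Then $\omega\sim\mu$. Given $\sigma$, the sets $x$ and $y$ are independent and contain no term labelled $*$.

For a function $\varphi$ of one coordinate, put

$$\mathcal E(\varphi)=p\big(\varphi(\mathsf X)-\varphi(0)\big)^2+q\big(\varphi(\mathsf Y)-\varphi(0)\big)^2 .$$

The state $0$ has probability at least $1/2$, so $\mathcal E(\varphi)\le2\operatorname{Var}\varphi$. Also,

$$\operatorname{Var}\mathbb E[\varphi\mid\sigma]\le\mathbb E\big(\mathbb E[\varphi\mid\sigma]-\varphi(0)\big)^2=\delta\,\mathcal E(\varphi).$$

Thus, on mean-zero functions of one coordinate, the maps $\partial^{\mathsf X}$, $\partial^{\mathsf Y}$ and $\mathbb E[\,\cdot\mid\sigma]$ have squared operator norms at most $2/p$, $2/q$ and $8q$, respectively.

**Fluctuations.** Operator norms multiply under tensor products. So for distinct $s,t\in T$,

$$\big\|\mathbb E[\partial_{st}g^{=T}\mid\sigma]\big\|_2^2\le\frac4{pq}(8q)^{|T|-2}\|g^{=T}\|_2^2 .$$

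If $T$ does not contain both $s$ and $t$, then $\partial_{st}g^{=T}=0$. For fixed $s,t$, the functions $\mathbb E[\partial_{st}g^{=T}\mid\sigma]$ are orthogonal, because each depends only on the labels in $T\setminus\{s,t\}$ and has mean zero in each of them. The term $T=\{s,t\}$ is the constant $G_{st}$.

The same reasoning applies with one derivative or with none. Proposition 1 and $q\Lambda=o(1)$ now give the following bounds, where $s,t$ range over $V_0$:

$$\mathbb E\big(\mathbb E[g\mid\sigma]-1\big)^2\le\sum_{\ell\ge1}(8q)^\ell W_\ell\lesssim q\Lambda,$$

$$\mathbb E\sum_{t}\Big(\mathbb E[\partial_t^{\mathsf X}g\mid\sigma]^2+\mathbb E[\partial_t^{\mathsf Y}g\mid\sigma]^2\Big)\le\frac4p\sum_{\ell\ge1}\ell(8q)^{\ell-1}W_\ell\lesssim\frac\Lambda p, \tag{3}$$

$$\mathbb E\sum_{s\ne t}\big(\mathbb E[\partial_{st}g\mid\sigma]-G_{st}\big)^2\le\frac4{pq}\sum_{\ell\ge3}\ell^2(8q)^{\ell-2}W_\ell\lesssim\frac{\Lambda^3}p. \tag{4}$$

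Since $np\ge L^{14}$, we have $\Lambda^3/p\lesssim n/L^8=o(m)$. By Markov's inequality and the law of large numbers, we can fix labels $\sigma$ such that:

- $\mathbb E[g\mid\sigma]\ge3/4$;
- the sums inside the expectations in (3) and (4) are $o(m)$;
- at least $m/3$ terms of $V_0$ are labelled $*$.

Let $I$ consist of the terms $t\in V_0$ labelled $*$ for which both $|\mathbb E[\partial^{\mathsf X}_tg\mid\sigma]|$ and $|\mathbb E[\partial^{\mathsf Y}_tg\mid\sigma]|$ are at most $1/8$. Then $|I|\ge m/3-o(m)\ge m/4$.

**A low-rank matrix with negative diagonal.** For $s,t\in I$, define

$$M_{st}=\Big\langle\mathbb E[u(x\cup\{s\})-u(x)\mid\sigma],\ \mathbb E[v(y\cup\{t\})-v(y)\mid\sigma]\Big\rangle .$$

This matrix has rank at most $d$. By conditional independence, $M_{st}=\mathbb E[\partial_{st}g\mid\sigma]$ for $s\ne t$. On the diagonal,

$$M_{tt}=\mathbb E[g(x\cup\{t\},y\cup\{t\})\mid\sigma]-\mathbb E[g\mid\sigma]-\mathbb E[\partial_t^{\mathsf X}g\mid\sigma]-\mathbb E[\partial_t^{\mathsf Y}g\mid\sigma]\le-\tfrac12,$$

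because the first term is nonpositive by (R1).

Let $\Pi$ be the orthogonal projector onto the row space of $M$. Then $M=M\Pi$, so $\operatorname{tr}M=\langle M,\Pi\rangle$. Since $0\le\Pi_{tt}\le1$ and $\operatorname{tr}\Pi\le d$,

$$\sum_{s\ne t}M_{st}\Pi_{st}=\sum_{t\in I}M_{tt}(1-\Pi_{tt})\le-\frac{|I|-d}2\le-\frac m{16}.$$

By Cauchy–Schwarz and the choice of $\sigma$, replacing $M_{st}$ by $G_{st}$ changes the left side by at most $\sqrt{o(m)}\,\|\Pi\|_F=o(m)$. Extending $\Pi$ by zero to $\mathbb R^{V_0}$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $h=\mathbb E[g\mid\omega_{V_0}]$. By (R1) and (R3), $0\le h\le e$ on **every** disjoint pair of subsets of $V_0$. Also, $G_{st}=\mathbb E\,\partial_{st}h$. We will correlate the query and the document while keeping them disjoint, and bound the first-order change in the mean of $h$.

**Step 1: two preliminary facts.** Fix disjoint sets $A,B\subseteq V_0$ and fully supported laws on $2^A$ and $2^B$. On $2^A\times2^B$, the function $h$ is an average of matrices with rank at most $d$ and entries in $[0,e^\Lambda]$, one for each state of $V\setminus V_0$.

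Take the singular value decomposition of each matrix in the corresponding $L^2$ spaces. Its singular values sum to at most $\sqrt d\,e^\Lambda$. Hence

$$h(x,y)=\sum_j\lambda_j\,\alpha_j(x)\beta_j(y),\qquad\|\alpha_j\|_2=\|\beta_j\|_2=1,\qquad\sum_j|\lambda_j|\le\Gamma:=\sqrt n\,e^\Lambda. \tag{5}$$

Next, suppose that $\psi(\rho)=\sum_\ell c_\ell\rho^\ell$ satisfies $\sum_\ell|c_\ell|\le\Gamma$ and $|\psi|\le e$ on $[0,1/2]$. Then

$$|c_1|\lesssim\Lambda^2 . \tag{6}$$

To see this, truncate the series at degree $k=\lceil\log_2\Gamma\rceil\lesssim\Lambda$. The resulting polynomial $P$ satisfies $|P|\le e+1$ on $[0,1/2]$. Markov's inequality for polynomials of degree at most $k$ states that $|P'|\le4k^2\max|P|$ on this interval. This gives (6).

**Step 2: matchings.** Let $\mathcal M$ be a set of ordered pairs of distinct terms of $V_0$, in which no term occurs twice. We claim that

$$\sum_{(s,t)\in\mathcal M}|G_{st}|\lesssim\Lambda^2/p. \tag{7}$$

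By splitting $\mathcal M$ in two, we may assume that these entries have a common sign.

Let $A$ be a $\theta$-random subset of $V_0$, let $B=V_0\setminus A$, and put $\eta=p+q$. Given $A$, draw independent $\eta$-random sets $x\subseteq A$ and $y\subseteq B$. Then, independently for each $(s,t)\in\mathcal M\cap(A\times B)$, replace the membership bit of $t$ by that of $s$ with probability $\rho$. The marginal laws of $x$ and $y$ do not change. Let $\psi(\rho)\in[0,e]$ be the resulting mean of $h$, given $A$.

Expand the functions in (5) in the orthonormal $\eta$-biased Fourier bases. Two characters $\chi_S(x)$ and $\chi_{S'}(y)$ have correlation $\rho^{|S|}$ if $\mathcal M$ matches $S$ onto $S'$, and zero otherwise. By Cauchy–Schwarz, the coefficients of $\psi$ have absolute sum at most $\Gamma$. The linear coefficient is

$$c_1=\eta(1-\eta)\sum_{(s,t)\in\mathcal M\cap(A\times B)}\mathbb E[\partial_{st}h\mid A],$$

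where the expectation is taken at $\rho=0$.

At $\rho=0$, the unconditional law of $(x,y)$ is $\mu$. The function $\partial_{st}h$ does not depend on coordinates $s,t$. Averaging (6) over $A$ therefore gives

$$\eta(1-\eta)\,\theta(1-\theta)\,\Big|\sum_{(s,t)\in\mathcal M}G_{st}\Big|\lesssim\Lambda^2 .$$

The prefactor is at least $p/4$, which proves (7).

**Step 3: random submatrices.** Now put each term of $V_0$ independently in $A$ with probability $2p$, in $B$ with probability $2q$, and otherwise in neither. We claim that every $H\in\mathbb R^{V_0\times V_0}$ satisfies

$$|\langle G,H\rangle|\lesssim\frac{\Lambda^2}{pq}\,\mathbb E\|H_{A\times B}\|. \tag{8}$$

Fix $A,B$ and a matrix $J\in\mathbb R^{A\times B}$ with $\|J\|\le1$. Let $\xi\in\mathbb R^A$ and $\zeta\in\mathbb R^B$ be jointly Gaussian, each standard, with $\mathbb E\,\xi\zeta^\top=\rho J$. Put $x=\{s:\xi_s>0\}$ and $y=\{t:\zeta_t>0\}$, and let $\psi(\rho)\in[0,e]$ be the mean of $h(x,y)$.

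In the singular bases of $J$, the coordinates of $(\xi,\zeta)$ form independent pairs, together with possibly some independent unpaired coordinates. The correlation in each pair is $\rho$ times a singular value of $J$. Expand the functions in (5) in orthonormal Hermite polynomials of these coordinates. For a standard Gaussian pair with correlation $c$, Hermite polynomials of equal degree $i$ have correlation $c^i$, and those of different degrees are orthogonal. By Cauchy–Schwarz, the coefficients of $\psi$ again have absolute sum at most $\Gamma$.

For a product $\alpha(x)\beta(y)$, the linear coefficient is $\sum_{s,t}J_{st}\,\mathbb E[\alpha\xi_s]\,\mathbb E[\beta\zeta_t]$. Since $\mathbb E[\xi_s\mathbf 1(\xi_s>0)]=1/\sqrt{2\pi}$, the linear coefficient of $\psi$ is

$$c_1=\frac1{2\pi}\sum_{s\in A,\,t\in B}J_{st}\,\mathbb E[\partial_{st}h\mid A,B],$$

where the expectation is taken at $\rho=0$. Applying (6) with $J$ proportional to $H_{A\times B}$ gives

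$$\Big|\sum_{s\in A,\,t\in B}H_{st}\,\mathbb E[\partial_{st}h\mid A,B]\Big|\lesssim\Lambda^2\|H_{A\times B}\| .$$

At $\rho=0$, the unconditional law of $(x,y)$ is again $\mu$. The sum on the left therefore has mean $4pq\langle G,H\rangle$, which proves (8).

**Step 4: splitting the projector.** Let $\tau=\sqrt{q/L}\le1$. Write

$$\Pi=\operatorname{diag}(\Pi)+H'+H,$$

where $H'$ holds the off-diagonal entries of absolute value greater than $\tau$, and $H$ holds the other off-diagonal entries. The diagonal contributes nothing to $\langle G,\Pi\rangle$.

Every row and column of $\Pi$ has Euclidean norm at most one. So every row and column of $H'$ has absolute sum at most $1/\tau$. The matrix $(\tau|H'_{st}|)$ is thus doubly substochastic with zero diagonal, and is a convex combination of partial permutation matrices with zero diagonal. Each of these consists of directed paths and cycles, so it splits into three matchings as in Step 2. By (7),

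$$|\langle G,H'\rangle|\lesssim\frac{\Lambda^2}{p\tau}=\frac{\Lambda^2\sqrt L}{p\sqrt q}. \tag{9}$$

The matrix $H$ has entries of absolute value at most $\tau$, and its rows and columns have norm at most one. Moreover,

$$\|H\|\le\|\Pi-\operatorname{diag}\Pi\|+\|H'\|\le2/\tau .$$

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If $Z_i$ are independent positive semidefinite matrices of order at most $n$, with $\|Z_i\|\le z$, then

$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\Big\|\sum_i\mathbb EZ_i\Big\|+zL .$$

Realize $B$ as $B'\setminus A$, where $B'$ is independent of $A$ and is $q'$-random, with $q'=2q/(1-2p)\le4q$. Apply the bound first to the outer products of the columns of $H$ indexed by $B'$, and then to the diagonal matrices $\operatorname{diag}(H_{st}^2)_s$ for $t\in B'$. This gives

$$\mathbb E\|H_{V_0\times B'}\|^2\le2q'\|H\|^2+L\lesssim L,$$

$$\mathbb E\max_s\sum_{t\in B'}H_{st}^2\le2q'+\tau^2L\lesssim q .$$

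Apply it once more, conditionally on $B'$, to the outer products of the rows of $H_{V_0\times B'}$ indexed by $A$. We obtain

$$\mathbb E\|H_{A\times B}\|^2\le\mathbb E\|H_{A\times B'}\|^2\le4p\,\mathbb E\|H_{V_0\times B'}\|^2+L\,\mathbb E\max_s\sum_{t\in B'}H_{st}^2\lesssim qL .$$

By (8) and Jensen's inequality,

$$|\langle G,H\rangle|\lesssim\frac{\Lambda^2\sqrt{qL}}{pq}=\frac{\Lambda^2\sqrt L}{p\sqrt q}.$$

Adding (9) proves the lemma. ∎
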